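# Strategy-proof Quantile Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Nobody can move a sample median toward their own value by lying, and randomized binary inquiries estimate a median at the root-$n$ rate under Local Differential Privacy (LDP). We show that these two properties cannot be combined. When users may have any convex loss of distance, the minimax error of a strategy-proof $\epsilon$-LDP quantile estimator is of order $e^{-\epsilon/2}+n^{-1/2}$, even with full interaction. In particular, no such estimator is consistent. If strategy-proofness may fail with probability $\beta\le 1/n$, the minimax error for $\epsilon\le1$ is of order $\min\{1,(\log(1/\beta)/(n\epsilon^2))^{1/4}\}$, and an online one-bit algorithm attains it. For risk-neutral users, in contrast, we obtain exact truthfulness at the root-$n$ rate up to logarithms. The lower bounds come from running an LDP protocol on a population with negative mass.

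## 1 Introduction

Personal data are often collected to make a decision that affects the people who supplied them. A survey of willingness to pay may set a fee, and a survey of home addresses may place a clinic. Respondents then have two reasons to give a false answer: they may wish to hide their value, or they may wish to move the decision.

LDP addresses the first concern without a trusted curator. Duchi et al. (2018) estimated the median by stochastic gradient descent with randomized responses. Liu et al. (2023) treated general quantiles with one binary inquiry per user, and obtained root-$n$ asymptotic normality and online confidence intervals. Later work covers finite domains (Aamand et al., 2025), federated and anytime-valid inference (Cai et al., 2025; 2026), and quantile regression (Liu & Hu, 2026). These analyses assume that users give their true values to the randomizer.

For quantiles the second concern may seem harmless, since order statistics are the classical examples of strategy-proof rules. They remain so when fixed "phantom" votes are added (Moulin, 1980), and there is a corresponding theory for randomized rules (Gibbard, 1977; Ehlers et al., 2002) and for estimators (Caragiannis et al., 2016). However, the algorithm of Liu et al. asks about the current iterate and publishes the average of all iterates. A late user whose value lies between these two numbers pushes the result away from herself by answering sincerely. It is natural to ask whether a better protocol would remove this defect.

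Differential privacy itself bounds the gain from lying (McSherry & Talwar, 2007), but lying may still be a dominant strategy (Nissim et al., 2012). The closest earlier results are those of Xiao (2013) and Chen et al. (2013), who made the median both truthful and centrally private by adding random phantom votes. On a grid of $\sqrt n$ points, the mechanism of Chen et al. keeps the root-$n$ rate up to logarithms. Fish et al. (2026) study welfare and fairness for private facility location. With local noise, Pourbabaee & Echenique (2023) study mechanisms for binary decisions, and Cheu et al. (2021) quantify the damage caused by corrupted users. To our knowledge, the accuracy of strategy-proof quantile estimation under LDP has not been studied.

We make three contributions.

- We give an online algorithm, built from the inquiries of Liu et al., that agrees with a strategy-proof rule with probability $1-\beta$. Its error is of order $(\log(1/\beta)/n)^{1/4}$.
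- We prove that this rate is optimal among all LDP protocols, including the logarithm. For exact strategy-proofness we determine the minimax error at every $\epsilon$ and $n$, and it does not vanish as $n$ grows.
- We show that the obstruction depends on risk aversion. If users care only about expected distance, exact truthfulness is compatible with a nearly root-$n$ rate.

Section 2 gives the definitions and Section 3 the algorithms and theorems. Section 4 lists open questions. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Local Differential Privacy

There are $n\ge2$ users with reports $x_1,\dots,x_n\in[0,1]$. A *rule* maps each profile $x$ of reports to a random output $\hat Q\in[-1,2]$. Only Algorithm 2 uses outputs outside $[0,1]$.

**Definition 2.1.** A rule is an *$\epsilon$-LDP protocol* if $\hat Q$ is a function of a transcript $Z$ whose density, with respect to a measure not depending on $x$, has the form $\prod_{i=1}^n k_i(Z,x_i)$, where
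$$k_i(Z,t)\le e^{\epsilon}k_i(Z,t')\qquad\text{for all }t,t'\in[0,1].$$

This includes non-interactive, sequentially interactive and fully interactive protocols (Joseph et al., 2019). The factor $k_i$ is the product of the conditional densities of the messages of user $i$, and the curator's coins are part of $Z$.

### 2.2 Strategy-proofness

A *loss* is a convex nondecreasing function $\ell:[0,2]\to[0,1]$. A user with value $x_i$ suffers $\ell(|\hat Q-x_i|)$. She chooses her report, and her device runs the protocol on it.

**Definition 2.2.** A rule is *$\eta$-strategy-proof* if, for every loss $\ell$, user $i$, profile $x$ and alternative report $x_i'$,
$$\mathbb E_{x}\,\ell(|\hat Q-x_i|)\le \mathbb E_{(x_i',x_{-i})}\,\ell(|\hat Q-x_i|)+\eta .$$
It is *strategy-proof* if $\eta=0$. It is *strategy-proof with probability $1-\beta$* if some strategy-proof rule has an output law within total variation distance $\beta$ of its own at every profile.

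The last property implies $2\beta$-strategy-proofness. Restricting to convex losses makes the lower bounds stronger. The upper bounds of Sections 3.2–3.4 hold for all nondecreasing losses.

### 2.3 Notations

Fix $\tau\in(0,1)$. Let $\mathcal F$ be the class of distributions on $[0,1]$ with density between $1/2$ and $2$, and let $Q(F)$ be the $\tau$-quantile of $F$. The risk of a rule is
$$\mathcal R=\sup_{F\in\mathcal F}\mathbb E_F|\hat Q-Q(F)|,$$
where the reports are i.i.d. from $F$. We write $F_n$ for their empirical distribution function, $\delta_t$ for a point mass, and
$$r=\tanh(\epsilon/2),\qquad \kappa=e^\epsilon-1 .$$
The positive constants $c,C$, and those implicit in $\mathcal O$ and $\asymp$, depend only on $\tau$.

## 3 Algorithm and Main Results

### 3.1 Algorithm

The Locally Randomized Compare $\mathrm{LRC}(q,r,x)$ of Liu et al. (2023) returns $\mathbf 1_{x>q}$ with probability $r$, and a fair coin otherwise. It is an $\epsilon$-randomizer. The centered response
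$$\xi_i(q)=\tau+\frac1r\Big(\mathrm{LRC}(q,r,x_i)-\frac{1+r}2\Big)$$
has mean $\tau-\mathbf 1_{x_i\le q}$.

Our algorithm uses half of the users to nominate two adjacent grid points. The other half choose between them in a binding vote.

> **Algorithm 1: Nominate and Vote**
>
> **Input:** $\tau$, $r$ and an integer $K\ge1$. Put $h=1/K$, $m=\lfloor n/2\rfloor$, and $t_j=(j+\frac12)h$ for $0\le j<K$.
>
> 1. Number the users in uniformly random order, and set $q_0=0$.
> 2. For $i=1,\dots,m$, set $q_i=q_{i-1}+\big(\xi_i(q_{i-1})-hq_{i-1}\big)/(hi)$.
> 3. Let $J$ be $\lfloor q_m/h\rfloor$, truncated to $\{0,\dots,K-1\}$.
> 4. Ask the remaining users about $t_J$ and compute $V(t_J)$, where
> $$V(t)=\frac1{n-m}\sum_{i>m}\xi_i(t)-ht .$$
> 5. **Return** $(J+1)h$ if $V(t_J)>0$, and $Jh$ otherwise.

Each user answers one inquiry, so the algorithm is sequentially interactive $\epsilon$-LDP. When users arrive in random order, it stores $\mathcal O(1)$ numbers.

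Step 2 is stochastic gradient descent on the check loss with the penalty $hq^2/2$. The penalty acts as $nh$ phantom voters spread evenly over $[0,1]$. It separates the vote margins at consecutive thresholds by at least $h^2$, whatever the reports are. If $h^2$ exceeds the noise level, at most one vote can be close, and Step 2 finds it. The nominating users then have no influence on the outcome, and the others face a choice between two alternatives.

### 3.2 Strategy-proofness and Consistency

Given $0<\beta\le1/n$, take
$$K=\Big\lfloor\Big(\frac{nr^2}{2400\log(1/\beta)}\Big)^{1/4}\Big\rfloor ,\tag{1}$$
and return the constant $1/2$ if $K=0$.

**Theorem 3.1.** *With the choice (1), Algorithm 1 is strategy-proof with probability $1-\beta$, and*
$$\mathcal R\le C\min\Big\{1,\Big(\frac{\log(1/\beta)}{nr^2}\Big)^{1/4}\Big\}.$$

*Proof.* See Appendix A.1. ∎

The proof also shows that a user who chooses her report after seeing her inquiry gains at most $3\beta$.

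### 3.3 Discussion of Optimality

The phantom voters cost a bias of order $h$. The next theorem shows that no choice of randomizers, and no amount of interaction, avoids this cost.

**Theorem 3.2.** *Let $0<\beta\le1/n$. Suppose that an $\epsilon$-LDP protocol is either strategy-proof with probability $1-\beta$, or $\beta^{40}$-strategy-proof. Then*
$$\mathcal R\ge c\min\Big\{1,\ \kappa^{-1/2},\ \Big(\frac{\log(1/\beta)}{n\kappa^2}\Big)^{1/4}\Big\}.$$
*The bound holds even if the risk is taken only over linear densities.*

*Proof.* See Appendices A.2–A.4. ∎

For $\epsilon\le1$ we have $r\asymp\kappa\asymp\epsilon$, so the two theorems match.

**Corollary 3.3.** *Let $\epsilon\le1$ and $0<\beta\le1/n$. The minimax risk of $\epsilon$-LDP protocols that are strategy-proof with probability $1-\beta$ is of order*
$$\min\Big\{1,\Big(\frac{\log(1/\beta)}{n\epsilon^2}\Big)^{1/4}\Big\}.$$
*For $\eta$-strategy-proof protocols with $0<\eta\le n^{-40}$, the same holds with $\eta$ in place of $\beta$.*

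The intuition for the lower bound is as follows. Strategy-proofness forces the output law to be a sum of local contributions along the graph of $F$. This is a counterpart, for symmetric convex losses, of the localization property of Gibbard (1977). Separately, an LDP protocol still produces a probability distribution when $F$ is allowed to decrease a little. Now suppose $F$ crosses $\tau$ upward at $a$, downward at $s$, and upward again at $b$. An accurate additive rule should have an output law close to $\delta_a-\delta_s+\delta_b$, which is not a probability distribution.

To make this quantitative, we extend the additive identity to negative masses by analytic continuation. Kamath et al. (2023) used analytic continuation for a different purpose, to rule out unbiased estimation of a Gaussian mean under pure differential privacy.

### 3.4 Exact Strategy-proofness

**Theorem 3.4.** *For all $\epsilon>0$ and $n\ge2$, the minimax risk of strategy-proof $\epsilon$-LDP protocols is of order*
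$$e^{-\epsilon/2}+n^{-1/2}.$$
*For fixed $\epsilon$, every sequence of such protocols is inconsistent at some distribution in $\mathcal F$ with a linear density.*

*Proof.* See Appendix A.5. ∎

In particular, the consistent estimator of Liu et al., projected onto $[0,1]$, is not strategy-proof for large $n$, and no LDP modification can repair this while keeping consistency. An optimal protocol applies randomized response on about $e^{\epsilon/2}$ grid points and returns the quantile of the messages without bias correction.

### 3.5 Risk-neutral Users

A weaker requirement, common in facility location (Procaccia & Tennenholtz, 2013), is truthfulness for the expected distance $\mathbb E|\hat Q-x_i|$ alone. It can be met exactly. The curator holds a noisy vote at every threshold, and then adds noise whose scale measures how far the votes contradict one another. Step 1 below is the standard hierarchical estimate of a distribution function (see Cormode et al., 2019).

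> **Algorithm 2: Self-scaled Randomization**
>
> Put $d=\lceil\log_2n\rceil$, $K=2^d-1$, $h=1/K$, and $t_j=(j+\frac12)h$ for $0\le j<K$.
>
> 1. Build a binary tree on the $2^d$ bins $[0,t_0],(t_0,t_1],\dots,(t_{K-1},1]$. For every non-root node, each user sends the indicator that her report lies in it, plus independent Laplace noise of scale $2d/\epsilon$. Let $\hat F_j$ be the sum of the average messages at the at most $d$ nodes that partition $[0,t_j]$.
> 2. Set $I_j=\mathbf 1_{\hat F_j<\tau}$ and
> $$M=h\sum_jI_j,\qquad v=2h\sum_jt_jI_j-M^2,\qquad \Phi(x)=\sqrt{(x-M)^2+v}.$$
> 3. Draw $S$ with density $\frac12(1+s^2)^{-3/2}$, and put $Y=M+\sqrt v\,S$.
> 4. **Return** $Y$ if $0\le Y\le1$, return $-\Phi(0)$ if $Y<0$, and return $1+\Phi(1)$ if $Y>1$.

**Theorem 3.5.** *Algorithm 2 is well defined and is a non-interactive $\epsilon$-LDP protocol. At every profile, the truthful report minimizes $\mathbb E|\hat Q-x_i|$. Moreover,*
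$$\mathcal R\le \frac{C}{\sqrt n}\Big(1+\frac{\log^{3/2}n}{\epsilon}\Big).$$

*Proof.* See Appendix A.6. ∎

## 4 Conclusion and Future Works

The strategy-proofness of the median survives central privacy but not local privacy. Under LDP, exact strategy-proofness excludes consistency, and allowing a small failure probability gives a sharp fourth-root rate. Randomized binary inquiries attain this rate online.

Several questions remain. We have not optimized the exponent $40$, and we do not know the trade-off for larger gains such as $\eta=1/n$. For risk-neutral users, it is open whether interaction can remove the logarithms or attain the asymptotic variance of Liu et al. Our lower bounds also assume that outputs are bounded and that users report only a value. Protocols that additionally elicit the loss function are not covered.

## A Proof

### A.1 Proof of Theorem 3.1

The case $K=0$ is trivial, so assume $K\ge1$. Following Liu et al. (2023), write $\mathrm{LRC}(q,r,x_i)=\mathbf 1_{x_i^*>q}$, where $x_i^*=x_i$ with probability $r$, and $x_i^*=\pm\infty$ with probability $(1-r)/2$ each. This defines $V(t)$ for all $t$ at once, and $V$ is decreasing.

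**A strategy-proof rule.** Let
$$T=h\cdot\#\{0\le j<K: V(t_j)>0\},$$
so that $T>t_j$ if and only if $V(t_j)>0$. Fix the order and all coins.

If a lie by user $i$ lowers $T$, it must lower $V(T-h/2)$, which requires $x_i>T-h/2$. Then no smaller grid point is closer to $x_i$ than $T$ is. If the lie raises $T$, then similarly $x_i\le T+h/2$, and no larger grid point is closer. Hence $T$ is strategy-proof for every realization of the order and coins.

**The algorithm computes $T$.** Fix any profile. Let $\theta=\min\{t:F_n(t)+ht\ge\tau\}\in[0,1]$, so that
$$F_n(\theta-)+h\theta\le\tau\le F_n(\theta)+h\theta.\tag{2}$$
Let $F^{(i)}$ be the empirical distribution function of the users in positions $i,\dots,n$. Given the identities and coins of the first $i-1$ users, $\xi_i(q_{i-1})$ has mean $\mu_i=\tau-F^{(i)}(q_{i-1})$. The recursion gives
$$hiq_i=\sum_{l\le i}\xi_l(q_{l-1})=\sum_{l\le i}\mu_l+M_i ,$$
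where $M_i$ is a martingale whose increments have conditional range at most $1/r$.

Put $a=h^2/20$, and consider the following events.

1. $F^{(i)}(\theta)\ge F_n(\theta)-a$ and $F^{(i)}(\theta-)\le F_n(\theta-)+a$ for all $i\le m$.
2. $\max_{i\le m}|M_i|\le ma$.
3. $V(\theta-h/4)>0>V(\theta+h/4)$.

For the first we use Hoeffding's (1963) inequality for sampling without replacement, and for the second its maximal form for martingales. In the third, the two means are at least $h^2/4$ and at most $-h^2/4$, by (2). Given the order, the moment generating function of $\sum_{i>m}\xi_i(t)$ is a product over the sampled reports, so Hoeffding's comparison with sampling with replacement applies there too. Since $m\ge n/3$, the probability that any of the three events fails is at most
$$(2m+4)e^{-2mr^2a^2}\le 3n\,e^{-nr^2h^4/600}\le3n\beta^4\le\beta .$$

Suppose all three hold. Note that (1) implies $ma\ge1$. Let $k\le m$ be the last index with $q_k\le\theta$. If $k<m$, then $\mu_{k+1}\le1$, and (2) gives $\mu_i\le h\theta+a$ for $k+2\le i\le m$. Whether or not $k<m$, it follows that
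$$hmq_m\le hm\theta+1+3ma .$$
Next let $k\ge0$ be the last index with $kq_k\ge k\theta$. If $k<m$, then $\mu_{k+1}\ge h\theta-2$, and $\mu_i\ge h\theta-a$ for $k+2\le i\le m$. Thus
$$hmq_m\ge hm\theta-2-3ma .$$
Together these give $|q_m-\theta|\le5a/h=h/4$.

Consequently $t_j\le\theta-h/4$ for $j<J$, and $t_j\ge\theta+h/4$ for $j>J$. By the third event, $V(t_j)$ is positive for $j<J$ and negative for $j>J$. Hence $\hat Q=T$, which proves strategy-proofness with probability $1-\beta$.

If a user chooses her report after seeing the inquiry, the resulting run coincides with her run under report $0$ or under report $1$. A union bound over these two runs and the truthful one bounds her gain by $3\beta$.

**Risk.** On the same events, $|\hat Q-\theta|\le5h/4$. By (2) and the lower bound on the density, $|\theta-Q(F)|\le2h+2\|F_n-F\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathcal R\le4h+Cn^{-1/2}+\beta$, which is the stated bound. ∎

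### A.2 Strategy-proof rules are additive

For a rule, write $\rho_x(\psi)=\mathbb E_x\psi(\hat Q)$. Write $\rho_\mu(\psi)$ for the same expectation when the reports are i.i.d. from $\mu$. In this subsection the rule is $\eta$-strategy-proof with $0<\eta\le1$, and $L=\lceil\eta^{-1/2}\rceil$. Privacy is not used. The first lemma is a discrete form of the usual envelope argument.

**Lemma A.1.** *Let one report run through equally spaced points $s_0\le\dots\le s_L$ in $[0,1]$, with the other reports fixed, and put $\sigma_k=\rho_{s_{k+1}}-\rho_{s_k}$. If each $\phi_k$ is smooth and symmetric about $s_k$, with $|\phi_k''|\le1$ on $[-2,3]$, then*
$$\sum_{k<L}|\sigma_k(\phi_k)|\le15\sqrt\eta .$$

*Proof.* Let $P_k=\sigma_k\big((\cdot-s_k)^2/2\big)$. Both functions
$$u\mapsto\tfrac14\big[u^2/2\pm\big(\phi_k(s_k+u)-\phi_k(s_k)\big)\big]$$
are losses. Applying Definition 2.2 to a user with value $s_k$ gives $|\sigma_k(\phi_k)|\le P_k+4\eta$.

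Applying it to a user with value $s_{k+1}$ and loss $u^2/4$ gives $\sigma_k((\cdot-s_{k+1})^2/2)\le2\eta$. Equivalently,
$$P_k\le(s_1-s_0)\,\sigma_k(\mathrm{id})+2\eta .$$
The terms $\sigma_k(\mathrm{id})$ telescope to at most $3$. The sum in the lemma is therefore at most $3/L+6\eta L\le15\sqrt\eta$. ∎

For the rest of this subsection, $\psi:\mathbb R\to[0,1]$ is smooth and supported in $[0,1]$, with $|\psi''|,|\psi'''|\le B$. Also fix $0<g\le1$.

**Lemma A.2.** *Fix all reports but two, and write $\rho_{s,t}$ for the output law when those two are $s$ and $t$. If $0\le s\le s'\le t\le t'\le1$ and $t-s'\ge g$, then*
$$|(\rho_{s',t'}-\rho_{s,t'}-\rho_{s',t}+\rho_{s,t})(\psi)|\le CB\sqrt\eta/g^2 .$$

*Proof.* For $x\in[s,s']$ and $y\in[t,t']$, put $d=y-x\ge g$ and $\Psi(u)=\sum_{j\ge0}\psi(u-2jd)$. Define
$$\phi^{x,y}(u)=\Psi(u)+\Psi(2x-u),\qquad \chi^{x,y}(u)=\Psi(u-2d)+\Psi(2x-u).$$
Then $\phi^{x,y}$ is symmetric about $x$, $\chi^{x,y}$ is symmetric about $y$, and $\phi^{x,y}-\chi^{x,y}=\psi$.

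For $u\in[-2,3]$, only terms with $j\le2/g$ contribute. So the second $u$-derivatives of both functions are bounded there by $CB/g$, and are Lipschitz in $(x,y)$ with constant $CB/g^2$.

Divide $[s,s']$ and $[t,t']$ into $L$ equal parts, with endpoints $s_k$ and $t_l$. Put $\sigma_k^l=\rho_{s_{k+1},t_l}-\rho_{s_k,t_l}$, and abbreviate $\phi^{s_k,t_l}$ to $\phi^{k,l}$, and likewise for $\chi$. The mixed difference in the lemma equals
$$\sum_{k,l<L}(\sigma_k^{l+1}-\sigma_k^l)(\phi^{k,l}-\chi^{k,l}).$$
Summation by parts in $l$ turns the terms containing $\phi$ into
$$\sum_k\sigma_k^{L}(\phi^{k,L-1})-\sum_k\sigma_k^0(\phi^{k,0})+\sum_{l=1}^{L-1}\sum_k\sigma_k^l(\phi^{k,l-1}-\phi^{k,l}).$$
Lemma A.1 applies to every sum over $k$. It bounds each of the first two by $CB\sqrt\eta/g$, and each of the remaining $L-1$ by $CB\sqrt\eta/(g^2L)$. For the terms containing $\chi$, sum by parts in $k$ and apply Lemma A.1 to the other user. ∎

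Write $\pi_p=p\delta_0+(1-p)\delta_1$.

**Lemma A.3.** *There is a function $H$ on $[0,1]^2$, depending on the rule and on $\psi$, with $|H|\le n$ and the following property. For every probability measure $\mu=p\delta_0+f(t)\,dt+p'\delta_1$ with distribution function $F$,*
$$\Big|\rho_\mu(\psi)-\rho_{\pi_p}(\psi)-\int_0^1H(F(t),t)f(t)\,dt\Big|\le C\Big(\frac{n^2B\sqrt\eta}{g^2}+n^3g\|f\|_\infty\Big).$$

*Proof.* For a set $S$ of users not containing $i$, place the users in $S$ at $0$ and all others at $1$. Let $\Gamma_i(S,t)\in[-1,1]$ be the change in $\rho(\psi)$ when user $i$ then moves from $1$ to $t$. Define
$$H(u,t)=\sum_i\sum_{S\not\ni i}u^{|S|}(1-u)^{n-1-|S|}\,\Gamma_i(S,t).$$

Consider a profile $x$ whose coordinates in $(0,1)$ are at least $g$ apart. Let $x^\circ$ be obtained by replacing those coordinates with $1$. Pass from $x^\circ$ to $x$ by restoring them in increasing order.

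When $x_i$ is restored, the users with larger values are at $1$. By Lemma A.2, moving any one user with a smaller value to $0$ alters the effect of this restoration by at most $CB\sqrt\eta/g^2$. Hence
$$\rho_x(\psi)=\rho_{x^\circ}(\psi)+\sum_{i:\,0<x_i<1}\Gamma_i(\{j:x_j<x_i\},x_i)+\mathcal O(n^2B\sqrt\eta/g^2).$$

Under $\mu$, the separation condition fails with probability at most $n^2g\|f\|_\infty$, and the error in this identity is always at most $n+1$. The coordinates of $x^\circ$ are i.i.d. from $\pi_p$. Given $x_i=t\in(0,1)$, each other user lies below $x_i$ independently with probability $F(t)$. Taking expectations proves the lemma. ∎

### A.3 Populations with negative mass

The next lemma is the only place where the lower bound uses privacy.

**Lemma A.4.** *Consider an $\epsilon$-LDP protocol, a function $0\le\psi\le1$, and probability measures $\mu,\mu_1,\mu_2$. For $z\in\mathbb C$, define the polynomial*
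$$P(z)=\int\rho_x(\psi)\,\big(\mu+z(\mu_1-\mu_2)\big)^{\otimes n}(dx).$$
*If $|z|\le1/(2\kappa)$, then $|P(z)|\le e^{2n\kappa^2|z|^2}$. If $z$ is also real, then $P(z)\ge0$.*

*Proof.* Put
$$A_i=\frac{\int k_i(Z,t)\,(\mu_1-\mu_2)(dt)}{\int k_i(Z,t)\,\mu(dt)} .$$
Definition 2.1 gives $|A_i|\le\kappa$. By Fubini's theorem,
$$P(z)=\mathbb E_\mu\Big[\psi(\hat Q)\prod_i(1+zA_i)\Big],\qquad \mathbb E_\mu\prod_i(1+zA_i)=1 .$$
For real $z$ in the disc, every factor is positive. For $z$ in the disc with real part $u$, we have $1+uA_i\ge1/2$, and so
$$|1+zA_i|^2\le(1+uA_i)^2(1+4\kappa^2|z|^2).$$
Take square roots, multiply over $i$, and take expectations. ∎

We also need a standard extrapolation estimate.

**Lemma A.5.** *Let $\gamma>0$, $R=(1+2e^{24})\gamma$ and $0<\beta\le e^{-12}$. Suppose a polynomial $\varphi$ satisfies $|\varphi|\le A\beta$ on $[0,\gamma]$ and $|\varphi|\le A/\beta$ on the circle $|z|=R$. Then $|\varphi(-\gamma)|\le3A\beta^{3/4}$.*

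*Proof.* Let $d=\lfloor\log(1/\beta)/12\rfloor$, and interpolate $\varphi$ at the nodes $l\gamma/d$ for $0\le l\le d$. By Lagrange's formula, the interpolant at $-\gamma$ has modulus at most
$$A\beta\sum_{l=0}^d\frac{(2d)^d}{l!\,(d-l)!}\le A\beta(4e)^d\le A\beta^{3/4}.$$
By Hermite's contour formula, the interpolation error at $-\gamma$ is at most
$$\frac A\beta\cdot\frac{R}{R-\gamma}\Big(\frac{2\gamma}{R-\gamma}\Big)^{d+1}\le\frac{2A}{\beta}e^{-24(d+1)}\le2A\beta .\qquad∎$$

### A.4 Proof of Theorem 3.2

Put $c_0=\tau(1-\tau)/4$. For $b\in[\tau,\tau+c_0]$, let
$$F_b(t)=t+\frac{\tau-b}{b(1-b)}\,t(1-t).$$
This distribution has $\tau$-quantile $b$ and a linear density $f_b$ with values in $[2/3,4/3]$. Moreover, $\|f_b-f_{b'}\|_\infty\le C|b-b'|$.

**Proposition A.6.** *There are $c_1,c_2>0$ such that the following holds. Let $0<\beta\le1/n$ and $n^{-1/2}\le\Delta\le c_1$. Put $b_j=\tau+80j\Delta$ for $0\le j\le K=\lfloor c_0/(80\Delta)\rfloor$. Suppose an $\epsilon$-LDP protocol is within total variation distance $\beta$ of a $\beta^{40}$-strategy-proof rule at every profile, and that $\mathbb E_{F_{b_j}}|\hat Q-b_j|\le\Delta$ for all $j$. Then*
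$$\kappa\Delta^2\ge c_2\min\Big\{1,\sqrt{\log(1/\beta)/n}\Big\}.$$

Le Cam's two-point bound for $F_\tau$ and $F_{\tau+c/\sqrt n}$ gives $\mathcal R\ge cn^{-1/2}$ for every rule. Thus $\Delta=\max\{\mathcal R,n^{-1/2}\}$ is at most $C\mathcal R$. Either $\Delta>c_1$, or the proposition applies. Theorem 3.2 follows in both cases.

*Proof of Proposition A.6.* Throughout, $\rho$ refers to the protocol and $c_1$ is sufficiently small. We use $\beta\le1/n\le\Delta^2$ repeatedly.

Let $w=\beta^3$, let $U_t$ be the uniform law on $[t,t+w]$, and let $W_j=[b_j,b_j+\Delta]$. For $1\le j<K$, choose a smooth function $0\le\psi_j\le1$ that equals $1$ within distance $20\Delta$ of $b_j$ and vanishes at distance $40\Delta$ or more. We may take $B\le C\Delta^{-3}$, and we have $\sum_j\psi_j\le1$.

Fix $j$ with $1\le j<K$ until Step 5.

**Step 1: additivity.** Apply Lemma A.3 to the nearby rule, with $\psi=\psi_j$, $\eta=\beta^{40}$ and $g=\beta^7$. Returning to the protocol costs $2\beta$. So, whenever $\|f\|_\infty\le2/w$,
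$$\rho_\mu(\psi_j)=\rho_{\pi_p}(\psi_j)+\int_0^1H(F(t),t)f(t)\,dt+\mathcal O(\beta).\tag{3}$$

For $k\in\{j-1,j\}$, let $\bar H_k(u)$ be the average of $H(u,t)$ over $t\in W_k$. Suppose the restriction of $\mu$ to $[t,t+w]$ is $zU_t$, and $\mu$ has mass $u_0$ to the left of $t$. This piece contributes
$$\int_{u_0}^{u_0+z}H\big(u,\ t+w(u-u_0)/z\big)\,du$$
to (3). Shifting the second argument by at most $w$ changes its average over $W_k$ by at most $2nw/\Delta=\mathcal O(\beta)$. The average contribution over $t\in W_k$ is therefore
$$\int_{u_0}^{u_0+z}\bar H_k(u)\,du+\mathcal O(\beta).\tag{4}$$

**Step 2: accuracy at concentrated populations.** Put $D=C_0\Delta$, where $C_0$ is a large constant not depending on $j$. The densities $f_{b_{j-1}}$ and $f_{b_j}$ differ by $\mathcal O(\Delta)$. Hence there is a nonnegative measure $\nu$, with density at most their minimum, that has mass $\tau-D$ on $[0,b_{j-1}]$, mass $1-\tau-D$ on $[b_j+2\Delta,1]$, and no other mass.

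We claim that for $k\in\{j-1,j\}$ and $t\in W_k$,
$$\mathbb E_{\nu+2DU_t}|\hat Q-b_k|\le4\Delta.\tag{5}$$
Write $F_{b_k}$ as $\nu$ plus a remainder of mass $2D$. Sample from this mixture, and replace each report drawn from the remainder by a draw from $U_t$, one at a time. Under the nearby rule, changing a report to $y\in[t,t+w]$ increases $\mathbb E|\hat Q-y|$ by at most $2\eta$, by Definition 2.2 with $\ell(u)=u/2$. It therefore increases $\mathbb E|\hat Q-t|$ by at most $2\eta+2w$. Since $|t-b_k|\le\Delta$, the left side of (5) is at most
$$3\Delta+4\beta+2n(\eta+w)\le4\Delta .$$

**Step 3: a lower bound on the integral of $\bar H_j$.** By (5) and Markov's inequality, $\rho_{\nu+2DU_t}(\psi_j)$ is at least $0.8$ for $t\in W_j$, and at most $0.1$ for $t\in W_{j-1}$. The contribution of $\nu$ to (3) is the same for all these $t$. Averaging over each window and subtracting, we obtain from (4) that
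$$\int_{\tau-D}^{\tau+D}(\bar H_j-\bar H_{j-1})\,du\ge0.7-C\beta .$$
Next apply (3) and (4) to $(\tau-D)\delta_0+2DU_t+(1-\tau-D)\delta_1$, averaging over $t\in W_{j-1}$. Since $\psi_j\ge0$,
$$\rho_{\pi_{\tau-D}}(\psi_j)+\int_{\tau-D}^{\tau+D}\bar H_{j-1}\,du\ge-C\beta .$$
Adding the two inequalities gives
$$\rho_{\pi_{\tau-D}}(\psi_j)+\int_{\tau-D}^{\tau+D}\bar H_j\,du\ge0.7-C\beta.\tag{6}$$

**Step 4: an upper bound from negative mass.** Let $N=\lfloor K/4\rfloor$, $\gamma=2D/N$ and $R=(1+2e^{24})\gamma$. Then $N\le1/\Delta$ and $R\le C\Delta^2$. Suppose the conclusion of the proposition fails. If $c_2$ is small enough, this implies
$$R\le\frac1{2\kappa},\qquad 2n\kappa^2R^2\le\log(1/\beta).\tag{7}$$

Define
$$P(p,z)=\frac1\Delta\int_{W_j}\rho_{\,p\delta_0+zU_t+(1-p-z)\delta_1}(\psi_j)\,dt,$$
extended to complex $z$ as a polynomial. Note that $P(p,0)=\rho_{\pi_p}(\psi_j)$. For real $0\le z\le1-p$, (3) and (4) give
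$$P(p,z)=P(p,0)+\int_p^{p+z}\bar H_j\,du+\mathcal O(\beta).\tag{8}$$

Fix $p\in[\tau-D,\tau+D]$, and put
$$\varphi(z)=P(p,z)-P(p,0)-P(0,p+z)+P(0,p).$$
By (8), $\varphi=\mathcal O(\beta)$ on $[0,\gamma]$. Both $P(p,z)$ and $P(0,p+z)$ are averages of polynomials of the form in Lemma A.4, with $\mu_1=U_t$ and $\mu_2=\delta_1$. Their base measures are $\pi_p$ and $pU_t+(1-p)\delta_1$, respectively. By (7), it follows that $|\varphi|\le4/\beta$ on $|z|=R$, and that $P(p,-\gamma)\ge0$.

Lemma A.5 now gives $|\varphi(-\gamma)|\le C\beta^{3/4}$. Hence
$$P(0,p)-P(0,p-\gamma)\le\rho_{\pi_p}(\psi_j)+C\beta^{3/4}.$$
Put $p_l=\tau-D+l\gamma$, and sum this inequality over $p=p_1,\dots,p_N$. The left side telescopes. Using (8) and $N\beta^{3/4}\le\Delta^{1/2}$, we get
$$\int_{\tau-D}^{\tau+D}\bar H_j\,du\le\sum_{l=1}^N\rho_{\pi_{p_l}}(\psi_j)+C\Delta^{1/2}.\tag{9}$$

**Step 5: counting.** For small $c_1$, (6) and (9) give
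$$\sum_{l=0}^N\rho_{\pi_{p_l}}(\psi_j)\ge\frac12\qquad(1\le j<K).$$
The points $p_l$ do not depend on $j$, and $\sum_j\psi_j\le1$. Summing over $j$ yields $N+1\ge(K-1)/2$. This contradicts $N\le K/4$, because $K\ge8$ when $c_1$ is small. ∎

### A.5 Proof of Theorem 3.4

**Lower bound.** A strategy-proof protocol satisfies the hypothesis of Theorem 3.2 with $\beta=e^{-n}$. Thus $\mathcal R\ge c\min\{1,\kappa^{-1/2}\}\ge ce^{-\epsilon/2}$. The bound $\mathcal R\ge cn^{-1/2}$ was noted in Appendix A.4.

**Inconsistency.** Fix $\Delta\le c_1$ with $\kappa\Delta^2<c_2$. For every $n\ge\Delta^{-2}$, Proposition A.6 with $\beta=e^{-n}$ shows that the expected error exceeds $\Delta$ at one of the finitely many distributions $F_{b_j}$. One of them occurs for infinitely many $n$. Since the output is bounded, it cannot converge in probability to the quantile there.

**Upper bound.** Let $K=\lceil e^{\epsilon/2}\rceil$ and $h=1/K$. Each user rounds her report to the nearest of the points $(j+\frac12)h$, $0\le j<K$. With probability $\lambda=K/(K+\kappa)$, she replaces it by a uniformly random one of these points. The largest likelihood ratio is $1+K(1-\lambda)/\lambda=e^\epsilon$. The curator returns the $\lceil n\tau\rceil$-th smallest message, $T$.

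Fix the coins. A lie can lower $T$ only if the user's truthful message is not replaced and is at least $T$. In that case $x_i\ge T-h/2$, so no smaller grid point is closer to her value. The case of a lie that raises $T$ is symmetric. The protocol is therefore strategy-proof.

The distribution function of a message is uniformly within $\lambda+h$ of $F$. Since $\lambda\le Ke^{-\epsilon}$,
$$\mathcal R\le2(\lambda+h)+Cn^{-1/2}\le C(e^{-\epsilon/2}+n^{-1/2}).\qquad∎$$

### A.6 Proof of Theorem 3.5

**Privacy.** Changing a report changes at most $2d$ indicators, so the Laplace noise gives $\epsilon$-LDP.

**Expected distance.** Let $I(s)=I_j$ for $s\in[jh,(j+1)h)$. For $x\in[0,1]$, direct integration gives
$$(x-M)^2+v=x^2-2h\sum_j(x-t_j)I_j=2\int_0^1|s-x|\,\mathbf 1\{I(s)\ne\mathbf 1_{s<x}\}\,ds.\tag{10}$$
The right side lies in $[0,1]$. Taking $x=M$ shows that $v\ge0$, and taking $x=0,1$ shows that the output lies in $[-1,2]$.

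The variable $S$ satisfies $\mathbb E|S-u|=\sqrt{1+u^2}$. Indeed, both sides have second derivative $(1+u^2)^{-3/2}$, and their values and first derivatives agree at $0$. Thus, given the votes, $\mathbb E|Y-x|=\Phi(x)$.

If $v=0$, then $\hat Q=Y=M$. If $v>0$, then
$$\mathbb E(Y-1)_+=\frac{\Phi(1)-(1-M)}2,\qquad \mathbb P(Y>1)=\frac{\Phi(1)-(1-M)}{2\Phi(1)} .$$
Hence $\mathbb E[Y\mid Y>1]=1+\Phi(1)$, and similarly $\mathbb E[Y\mid Y<0]=-\Phi(0)$. Step 4 thus replaces each tail by its conditional mean, which preserves the expected distance to any $x\in[0,1]$. In both cases,
$$\mathbb E\big[\,|\hat Q-x|\ \big|\ I_0,\dots,I_{K-1}\big]=\Phi(x).$$

**Truthfulness.** The estimate $\hat F_j$ is $F_n(t_j)$ plus noise that does not depend on the reports. Fix this noise and the other users' reports. Then $I_j$ is a nondecreasing function of the indicator that user $i$ reports above $t_j$. The truthful report therefore maximizes every term $(x_i-t_j)I_j$ at once. By (10), it minimizes $\Phi(x_i)$.

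**Risk.** Write $Q=Q(F)$. The noise in $\hat F_j$ is $1/n$ times a sum of at most $nd$ independent Laplace variables of scale $2d/\epsilon$. So
$$\mathbb E(\hat F_j-F(t_j))^4\le\sigma^4,\qquad\text{where }\sigma=\frac{C}{\sqrt n}\Big(1+\frac{d^{3/2}}\epsilon\Big)\ge h .$$
Suppose $s$ lies in cell $j$ and $|s-Q|\ge\sigma$. Then $t_j$ is on the same side of $Q$ as $s$, and $|F(t_j)-\tau|\ge|s-Q|/4$. Markov's inequality gives
$$\mathbb P\big(I(s)\ne\mathbf 1_{s<Q}\big)\le\frac{256\,\sigma^4}{|s-Q|^4}.$$
Substituting in (10), and bounding the probability by $1$ when $|s-Q|<\sigma$, yields $\mathbb E\,\Phi(Q)^2\le C\sigma^2$. Therefore $\mathbb E|\hat Q-Q|=\mathbb E\,\Phi(Q)\le C\sigma$. ∎
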